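# Least Squares in Functional Coefficients Network Autoregressions Is Asymptotically Normal at All but $O(N/\log T)$ Nodes

Claude

*Autonomous unpublished manuscript*

*Abstract:* The paper studies node-wise least squares inference in the Functional Coefficients Network Autoregressive (FCNAR) model with $N$ nodes and $T$ time points. When the thresholds are lagged responses, a stable network can have very long memory, and its Gram matrices need not concentrate. We prove that the studentized estimator is nevertheless asymptotically normal at all but $O(N/\log T)$ nodes, however fast $N$ grows. No stationarity, mixing or contraction is assumed, and the squared errors need only be uniformly integrable. The order $N/\log T$ is attained by uniformly stable networks. There are no exceptional nodes if $N=o(\log T)$ or if the thresholds are exogenous. The result extends to coefficient functions that are smooth but not splines.

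*Key words and phrases:* conditional entropy; functional coefficients; martingale central limit theorem; network autoregression.

## 1. Introduction

Functional coefficient autoregressions were introduced by Chen and Tsay (1993), with local polynomial and spline theory developed by Cai, Fan and Yao (2000) and Huang and Shen (2004). Linear autoregressions on networks were studied by Zhu et al. (2017) and Yin, Safikhani and Michailidis (2021). The FCNAR model of Yin, Safikhani and Michailidis (2024), henceforth YSM, combines the two:

$$X_{it}=\sum_{j=1}^q a_{ij}(U_{it})X_{i,t-j}+\sum_{j=1}^q b_{ij}(U_{it})\,w_i^\top\mathbb X_{t-j}+\epsilon_{it}.\tag{1.1}$$

Here $\mathbb X_t=(X_{1t},\dots,X_{Nt})^\top$, and the rows $w_i^\top$ of the network matrix $W$ are probability vectors. The threshold $U_{it}$ is either *exogenous* or *self-exciting*, meaning $U_{it}=X_{i,t-d}$.

The main inferential result of YSM, their Theorem 2, states that the least squares (LS) estimator at node $i$ satisfies $\sqrt T(\hat\beta_i-\beta_i)\to_d N(0,\sigma^2P_i^{-1})$, where $P_i$ is the expected Gram matrix. It is stated for fixed and diverging $N$, under stationarity, four error moments and exact spline coefficients. For fixed $N$, ergodicity makes the sample Gram matrix converge to $P_i$. For diverging $N$, ergodicity of each network gives no uniform rate.

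Related theory obtains such uniformity from further assumptions. Armillotta and Fokianos (2023) treat nonlinear network autoregressions with a common parameter under a contraction condition. They note that threshold models violate it, and handle those for fixed $N$. The network limit theorems of Jiang et al. (2025) and the sieve inference of Luo and Zhou (2026) require weak dependence. For general stochastic regressors, normality of LS rests on the condition of Lai and Wei (1982) that the Gram matrix be asymptotically deterministic; see Bibaut and Kallus (2024). When this fails, one usually changes the estimator (Deshpande et al., 2018).

We keep the estimator and impose none of these conditions. The results are as follows.

1. For any $N$, the usual $t$ and $F$ statistics are valid outside a set of $O(N/\log T)$ nodes (Theorem 1).
2. With exogenous thresholds they are valid at every node (Theorem 2).
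3. The spline specification can be replaced by smoothness (Theorem 3).
4. The order $N/\log T$ is sharp. Moreover, a deterministic normalization can fail at half of the nodes (Theorem 4). Thus the diverging-$N$ statement of YSM needs both studentization and an exceptional set in the self-exciting case.

The reason behind Theorem 1 is that a stable network holds only $O(N)$ bits about its past. To distort the statistic of one node, it must remember that node's score on each of about $\log T$ time scales. The closest precedent is the coin problem in data streams, where computing the majorities of $k$ streams of $T$ random bits needs $\Omega(k\log T)$ bits of memory (Braverman, Garg and Woodruff, 2020; Braverman et al., 2024). We borrow from that work the idea of adding information across time scales and across streams. The inequality between information and bias that we use is of the type in Russo and Zou (2016). We know of no earlier central limit theorem obtained in this way.

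Section 2 gives a uniform stability condition, Section 3 the asymptotic results, and Section 4 their sharpness. Section 5 concludes. Proofs are in the Supplementary Material below.

**Notation.** We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm. We consider a *family* of models whose members may differ in $N$, $T$, $W$, coefficients, error laws and initial values. Constants $C,c$, uniform integrability (UI), and the symbols $o_p,O_p$ are uniform over members and nodes. The lag orders and $\sigma>0$ are fixed.

## 2. Uniform stability of the FCNAR process

Let $\mathcal F_0$ contain the initial values and all exogenous variables, and let $\mathcal F_t=\mathcal F_0\vee\sigma(\epsilon_1,\dots,\epsilon_t)$. Fix $r\ge q$ and define the state $\boldsymbol X_t=(\mathbb X_t,\dots,\mathbb X_{t-r+1})$. We require $U_{it}$ to be measurable for $\mathcal F_0\vee\sigma(\boldsymbol X_{t-1})$. This covers both kinds of threshold, with $1\le d\le r$.

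**Assumption 1.**

(a) The vectors $\epsilon_t$ are independent of each other and of $\mathcal F_0$, with mean zero and covariance $\sigma^2I$. The variables $\epsilon_{it}^2$ are UI.

(b) The coordinates of $\epsilon_t$ are independent, with densities bounded by $C_0$.

Suppose $|a_{ij}|\le\tilde a_{ij}$ and $|b_{ij}|\le\tilde b_{ij}$. Put $\tilde G_j=\operatorname{diag}(\tilde a_{ij})+\operatorname{diag}(\tilde b_{ij})W$ and $\tilde G=\sum_j\tilde G_j$.

**Assumption 2.** There is $v\in[1,C_0]^N$ with $\tilde Gv+\mathbf 1\le v$ coordinatewise. The squared initial values are UI.

For a single network, such a $v$ exists exactly when $\tilde G$ has spectral radius below one, which is equivalent to the stability condition of YSM. It exists uniformly if $\sum_j(\tilde a_{ij}+\tilde b_{ij})\le\gamma<1$ for all $i$.

**Lemma 1.** *Under Assumptions 1(a) and 2, the variables $X_{it}^2$ and $(w_i^\top\mathbb X_t)^2$ are UI. In particular,*

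$$\mathcal C:=\sum_{i=1}^N\log\Big(2+\max_{1\le t\le T}EX_{it}^2\Big)\le CN.$$

**Remark 1.** The condition on initial values is automatic for a stationary solution, which is dominated by the stationary solution of $\tilde{\mathbb X}_t=\sum_j\tilde G_j\tilde{\mathbb X}_{t-j}+(|\epsilon_{it}|)_i$. Assumption 2 bounds the size of the process but does not make the dynamics contractive.

## 3. Estimation of the FCNAR coefficients and asymptotic theory

### 3.1 The estimators

Let $Y_{it}=(X_{i,t-j},w_i^\top\mathbb X_{t-j})_{j\le q}\in\mathbb R^{2q}$. If the coefficient functions lie in the span of a basis $\Phi_i$ of bounded dimension, then

$$X_{it}=Z_{it}^\top\beta_i+\epsilon_{it},\qquad Z_{it}=Y_{it}\otimes\Phi_i(U_{it}).\tag{3.1}$$

Define

$$V_i=\frac1T\sum_{t=1}^TZ_{it}Z_{it}^\top,\qquad M_i=\frac1{\sqrt T}\sum_{t=1}^TZ_{it}\epsilon_{it}.$$

The LS estimator satisfies $\sqrt T(\hat\beta_i-\beta_i)=V_i^{-1}M_i$.

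For a set $\mathbb S$ of nodes, stack the vectors and put $V_{\mathbb S}=\oplus_{i\in\mathbb S}V_i$. For a deterministic matrix $D$ with orthonormal rows, let

$$\tau_{\mathbb S,D}=\hat\sigma^{-1}\sqrt T\,(DV_{\mathbb S}^{-1}D^\top)^{-1/2}D(\hat\beta_{\mathbb S}-\beta_{\mathbb S}).\tag{3.2}$$

Here $\hat\sigma=\sigma+o_p(1)$. Under the assumptions below, the residual variance $T^{-1}\sum_t\epsilon_{it}^2-T^{-1}M_i^\top V_i^{-1}M_i$ qualifies as $\hat\sigma^2$. We measure non-normality by

$$\mathsf d(\mathbb S)=\sup_D\ \sup_{A\text{ convex Borel}}\big|P(\tau_{\mathbb S,D}\in A)-P(g\in A)\big|,$$

where $g$ is standard normal of the matching dimension.

### 3.2 Asymptotic properties

Let $\mathcal I$ be the set of nodes of interest. Let $\ell$ be a block length, which may vary over the family, and let $n=\lfloor T/\ell\rfloor\ge2$. For splines, $\ell=1$ and $n=T$.

**Assumption 3.** For $i\in\mathcal I$:

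(a) the variables $\ell^{-1}\sum_{t\in J}|Z_{it}|^2$, over intervals $J$ of at most $\ell$ time points, are UI;

(b) $\|V_i^{-1}\|=O_p(1)$ as $n\to\infty$.

Part (b) is an identifiability condition, and does not ask that $V_i$ converge. It replaces Assumptions 3(a) and 4(a) of YSM. The latter requires a density bounded away from zero on all of $\mathbb R$, and so cannot hold literally.

**Theorem 1** (Networks of any size). *Suppose Assumptions 1 and 3 hold, and (3.1) holds on $\mathcal I$. For every $s\ge1$ and $\eta>0$ there is a constant $C$ such that each member of the family has a set $\mathcal E\subset\mathcal I$ with*

$$|\mathcal E|\le\frac{C\,\mathcal C}{\log n},\qquad\mathsf d(\mathbb S)\le\eta\quad\text{for all }\mathbb S\subset\mathcal I\setminus\mathcal E\text{ with }1\le|\mathbb S|\le s.$$

*If Assumption 2 also holds, then $|\mathcal E|\le CN/\log n$. In that case $\mathcal E$ is eventually empty when $N=o(\log n)$.*

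**Remark 2.** For a fixed ergodic network, $V_i\to P_i$, and taking $D=I$ gives the limit of YSM. With a bounded basis, two moments suffice.

**Remark 3.** The proof allows any regressors of bounded dimension that are measurable for $\mathcal F_0\vee\sigma(\boldsymbol X_{t-1})$. It is unaffected by $o_p(1)$ changes in (3.2). So it also covers the ridge estimator $(V_i+\lambda\Psi)^{-1}V_i\hat\beta_i$, when $\Psi\succeq0$ and $\beta_i$ are bounded and $\lambda=o(T^{-1/2})$.

**Theorem 2** (Exogenous thresholds). *Suppose Assumptions 1(a), 2 and 3 hold with $\ell=1$, and (3.1) holds on $\mathcal I$. Let $U_{it}$ be $\mathcal F_0$-measurable with $\Phi_i(U_{it})=O_p(1)$. Then $V_i-E(V_i\mid\mathcal F_0)=o_p(1)$, and*

$$\sup_{\mathbb S\subset\mathcal I,\ 1\le|\mathbb S|\le s}\mathsf d(\mathbb S)\to0\quad\text{as }T\to\infty,$$

*whatever the growth of $N$.*

Next we verify Assumption 3 in the self-exciting case, also for local polynomials. Fix $u\in\mathbb R$, with $u\ne0$ if $d\le q$, and fix $K\ge1$. For $h\in(0,1]$, put $x_{it}=(U_{it}-u)/h$ and

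$$Z_{it}=h^{-1/2}\mathbf 1\{t>r,\ |x_{it}|\le1\}\ Y_{it}\otimes(1,x_{it},\dots,x_{it}^{K-1})^\top.\tag{3.3}$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $U_{it}=X_{i,t-d}$, and all error densities are bounded below by one positive continuous function. Let $\max_{j\ne i}w_{ij}\ge c_0>0$ for $i\in\mathcal I$. Then Assumption 3 holds*

*(i) with $\ell=1$, for any fixed bounded spline basis;*

*(ii) with $\ell=\lceil1/h\rceil$, for the regressors (3.3).*

Let $\theta_i=(a_{ij},b_{ij})_{j\le q}$. Regress $X_{it}$ on (3.3), and let $\hat\theta_i(u)$ be $h^{-1/2}$ times the coefficients of the constant monomials. Let $\Sigma_i$ be the corresponding block of $V_i^{-1}$, and $\hat\sigma_i^2$ the mean squared residual within the window.

**Theorem 3** (Smooth coefficients). *In the setting of Proposition 1, suppose that for $i\in\mathcal I$ and $|x-u|\le1$, $\theta_i(x)$ is within $C_0|x-u|^\nu$ of a vector polynomial of degree less than $K$, where $\nu>0$. Let $h=h_T$ satisfy $Th\to\infty$ and $Th^{1+2\nu}\to0$. Then, for each $s$ and $\eta$, all but $CN/\log(Th)$ nodes of $\mathcal I$ have the following property. Any $s$ of the vectors*

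$$\hat\sigma_i^{-1}\sqrt{Th}\ \Sigma_i^{-1/2}\{\hat\theta_i(u)-\theta_i(u)\}$$

*are jointly within $\eta$ of standard normal on all convex Borel sets.*

### 3.3 Tests and confidence intervals across the network

Any linear hypothesis on $\beta_{\mathbb S}$ can be written with orthonormal $D$. Under the null, its $F$ statistic is $|\tau_{\mathbb S,D}|^2/\operatorname{rank}D$. Hence the linearity and homogeneity tests of YSM, on boundedly many nodes outside $\mathcal E$, have level within $\eta+o(1)$ of nominal. The next consequence does not involve $\mathcal E$.

**Corollary 1.** *Suppose Assumptions 1–3 and (3.1) hold, with $|\mathcal I|\ge cN$. At each node of $\mathcal I$, form the usual $1-\alpha$ interval for one deterministic linear combination of $\beta_i$. If $N,n\to\infty$ at arbitrary relative rates, the proportion of intervals that cover converges in probability to $1-\alpha$.*

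## 4. Limits to the performance of the LS estimator

**Theorem 4** (Sharpness). *Fix $z>0$ and $\eta\in(0,1)$. There are $c,C>0$ such that, for all $T\ge C$ and $N\ge C\log T$, there is a stationary, geometrically ergodic model (1.1) with $q=1$ and $U_{it}=X_{i,t-1}$ having the following properties.*

*Its coefficients are step functions with at most $C$ jumps. Its errors are i.i.d., with positive density and fourth moment at most $C$. The family satisfies Assumptions 1 and 2. There are disjoint sets of nodes $\mathcal P$ and $\mathcal O$, with $|\mathcal P|\ge cN/\log T$ and $|\mathcal O|\ge N/2$, on which the true coefficients vanish and Assumption 3 holds with $\Phi_i=1$ and $\ell=1$. Moreover:*

*(a) at every node of $\mathcal P$, the $t$ statistic of the network effect exceeds $z$ with probability at least $1-\eta$;*

*(b) at the nodes of $\mathcal O$, no deterministic multiple of $\hat b_i$ has a nondegenerate normal limit along any sequence with $T\to\infty$.*

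By (a), nominal 95% intervals can have coverage near zero at order $N/\log T$ nodes. So $N\asymp\log T$ is the threshold for validity at every node. By (b), the Lai–Wei condition can fail at half of the nodes. Theorem 1 shows that studentization still works at almost all of those.

The construction makes the network simulate a finite automaton, in the spirit of McCulloch and Pitts (1943). The automaton uses optional stopping to force a significant result (Robbins, 1952).

## 5. Concluding remarks

The worst-case number of nodes at which LS inference fails in a uniformly stable FCNAR model is of exact order $N/\log T$. Some limitations remain. Theorem 1 uses errors that are independent across nodes and have bounded densities, which YSM and Theorem 2 do not require. Its constant is not explicit, and $\mathcal E$ depends on the unknown model. The errors in Theorem 4 are nearly two-valued, and we do not know whether the order $N/\log T$ is attained with Gaussian errors.

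## Supplementary Material

### S.1 Proof of Lemma 1

We have

$$\frac{|X_{it}|}{v_i}\le\sum_{j,k}\frac{(\tilde G_j)_{ik}v_k}{v_i}\cdot\frac{|X_{k,t-j}|}{v_k}+\frac1{v_i}|\epsilon_{it}|,$$

and the weights on the right sum to at most one. Apply Jensen's inequality to $x\mapsto(x^2-b)_+$ and use induction on $t$. Then $E(X_{it}^2/v_i^2-b)_+$ is at most the supremum of $E(x^2-b)_+$ over the errors and initial values $x$. This supremum tends to zero as $b\to\infty$. Convexity also handles $w_i^\top\mathbb X_t$. ∎

### S.2 Proofs of Theorem 1 and Corollary 1

By rescaling, take $\sigma=1$. We may assume $\mathcal C<\infty$. Divide time into $n$ blocks of length $\ell$, and put $\mathcal G_k=\mathcal F_{k\ell}$ and $\boldsymbol S_k=\boldsymbol X_{k\ell}$.

**Step 1: truncation.** Fix $b\ge1$. Let $\bar\epsilon_{it}$ be $\epsilon_{it}\mathbf 1\{|\epsilon_{it}|\le b\}$ minus its mean. Let $\bar Z_{it}=Z_{it}$ if the sum of $|Z_{it'}|^2$ over $t'\le t$ in the current block is at most $b^2\ell$, and let $\bar Z_{it}=0$ otherwise. With sums over block $k$, define

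$$\xi_{ik}=\ell^{-1/2}\sum_t\bar Z_{it}\bar\epsilon_{it},\qquad\Lambda_{ik}=\ell^{-1}\sum_t\bar Z_{it}\bar Z_{it}^\top\operatorname{Var}(\bar\epsilon_{it}).$$

Put $\bar M_i=n^{-1/2}\sum_k\xi_{ik}$ and $\bar V_i=n^{-1}\sum_k\Lambda_{ik}$. Martingale orthogonality and Assumptions 1(a) and 3(a) give

$$E|M_i-\bar M_i|+E\|V_i-\bar V_i\|\le\omega(b)+Cn^{-1/2},\qquad\omega(b)\to0\text{ as }b\to\infty.\tag{S.1}$$

Hoeffding's lemma gives $Ee^{x\bar\epsilon_{it}}\le e^{b^2x^2/2}$. The $\bar Z_{it}$ are predictable, their squared norms sum to at most $b^2\ell$ in each block, and the errors are independent across nodes. Hence, for any $\mathcal G_j$-measurable vectors $\theta_i$,

$$E\Big[\exp\Big\{\sum_{i\in\mathcal I}\theta_i^\top\sum_{k=j+1}^{j+L}\xi_{ik}-\frac{b^4L}2\sum_{i\in\mathcal I}|\theta_i|^2\Big\}\,\Big|\,\mathcal G_j\Big]\le1.\tag{S.2}$$

**Step 2: the memory of the network.** Let $\mathcal L=\{r,2r,4r,\dots\}\cap[1,\sqrt n]$. For large $n$ we have $|\mathcal L|\ge c\log n$. For $L\in\mathcal L$ and $2L\le k\le n$, define

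$$R_{ikL}=\sum_{j=k-2L+1}^{k-L}\xi_{ij},\qquad\kappa_i(L)=\frac1{nL}\sum_{k=2L}^nE\big|E(R_{ikL}\mid\mathcal G_{k-2L},\boldsymbol S_k)\big|^2.$$

Put $\kappa_i=\min_{L\in\mathcal L}\kappa_i(L)$. We claim that

$$\sum_{i\in\mathcal I}\kappa_i\le Cb^4\,\mathcal C/\log n.\tag{S.3}$$

Fix $k$. Given the earlier past, $\boldsymbol S_k$ is the image of the last $r$ error vectors under a triangular, volume-preserving map. So for $0\le j\le k-r$, it has a conditional density $p_j\le C_0^{rN}$ given $\mathcal G_j$. Let $H_j=-E\log p_j(\boldsymbol S_k)$. The density bound and comparison with a product Gaussian density give

$$-rN\log C_0\le H_j\le C\mathcal C.\tag{S.4}$$

Take $j=k-2L$, $j'=k-L$, $R=(R_{ikL})_{i\in\mathcal I}$ and $a=b^4L$. Write $E(R\mid\mathcal G_j,\boldsymbol S_k)=a\theta(\boldsymbol S_k)$, where the random function $\theta(\cdot)$ is $\mathcal G_j\otimes$Borel measurable. Condition on $\mathcal G_{j'}$, and then apply (S.2) for each $x$:

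$$E\Big[e^{\theta(\boldsymbol S_k)^\top R-a|\theta(\boldsymbol S_k)|^2/2}\,\frac{p_j(\boldsymbol S_k)}{p_{j'}(\boldsymbol S_k)}\Big]\le E\int e^{\theta(x)^\top R-a|\theta(x)|^2/2}p_j(x)\,dx\le1.$$

Jensen's inequality now yields

$$\frac1L\sum_{i\in\mathcal I}E\big|E(R_{ikL}\mid\mathcal G_{k-2L},\boldsymbol S_k)\big|^2\le2b^4(H_{k-2L}-H_{k-L}).$$

The right side telescopes over $L\in\mathcal L$ with $2L\le k$. By (S.4) and $\mathcal C\ge N\log2$, its sum is at most $Cb^4\mathcal C$. Averaging over $k$ gives $\sum_i\sum_L\kappa_i(L)\le Cb^4\mathcal C$, which implies (S.3).

**Step 3: short memory gives mixed normality.** Let $|\mathbb S|\le s$. Take $\lambda=(\lambda_i)_{i\in\mathbb S}$ and a symmetric block diagonal matrix $A=\oplus A_i$, both of norm at most $m$. Define

$$\mathfrak D(\lambda,A)=Ee^{\mathrm i\lambda^\top M_{\mathbb S}+\mathrm i\operatorname{tr}(AV_{\mathbb S})}-Ee^{-\lambda^\top V_{\mathbb S}\lambda/2+\mathrm i\operatorname{tr}(AV_{\mathbb S})}.$$

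Define $\bar{\mathfrak D}$ in the same way from $\bar M,\bar V$. In this step constants may depend on $b,m,s$. We prove

$$|\bar{\mathfrak D}(\lambda,A)|\le C\Big(\sum_{i\in\mathbb S}\kappa_i^{1/2}+n^{-1/4}\Big).\tag{S.5}$$

With sums over $i\in\mathbb S$, put

$$x_k=\sum\lambda_i^\top\xi_{ik},\qquad y_k=\sum\lambda_i^\top\Lambda_{ik}\lambda_i,\qquad z_k=\sum\operatorname{tr}(A_i\Lambda_{ik}).$$

The variables $y_k\ge0$ and $z_k$ are bounded. By (S.2), the $\xi_{ik}$ have bounded conditional fourth moments given $\mathcal G_{k-1}$. Both $x_k$ and $y_k-x_k^2$ are martingale differences. Define

$$\psi_k=\exp\Big\{\mathrm i\sum_{j\le k}\Big(\frac{x_j}{\sqrt n}+\frac{z_j}n\Big)\Big\},\qquad\varphi_k=E\Big[\exp\Big\{\sum_{j>k}\frac{\mathrm iz_j-y_j/2}n\Big\}\,\Big|\,\mathcal G_k\Big].$$

Both have modulus at most one, and $\bar{\mathfrak D}=E(\psi_n\varphi_n)-E(\psi_0\varphi_0)$. The truncation restarts in each block, so later blocks are functions of $\mathcal F_0$, $\boldsymbol S_k$ and later errors. Therefore *$\varphi_k$ is measurable for $\mathcal F_0\vee\sigma(\boldsymbol S_k)$*.

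Let $\chi_k=\varphi_k-E(\varphi_k\mid\mathcal G_{k-1})$. Since $\varphi_{k-1}=E\{e^{(\mathrm iz_k-y_k/2)/n}\varphi_k\mid\mathcal G_{k-1}\}$, we have

$$|\varphi_k-\varphi_{k-1}-\chi_k|\le C/n,\qquad\sum_k\|\chi_k\|_2^2\le C.\tag{S.6}$$

The second bound holds because the $\chi_k$ are orthogonal and their sum is bounded. Taylor expansion gives

$$\begin{aligned}E(\psi_k\varphi_k)-E(\psi_{k-1}\varphi_{k-1})&=E\big[\psi_{k-1}\varphi_ke^{\mathrm iz_k/n}(e^{\mathrm ix_k/\sqrt n}-e^{-y_k/(2n)})\big]\\&=E\Big[\psi_{k-1}\chi_k\Big(\frac{\mathrm ix_k}{\sqrt n}+\frac{y_k-x_k^2}{2n}\Big)\Big]+O(n^{-3/2}).\end{aligned}$$

As $\sum_k\|\chi_k\|_2\le C\sqrt n$, it follows that

$$\bar{\mathfrak D}=\mathrm i\sum_{i\in\mathbb S}\lambda_i^\top\Gamma_i+O(n^{-1/2}),\qquad\Gamma_i=n^{-1/2}\sum_jE(\psi_{j-1}\chi_j\xi_{ij}).$$

Fix $i$ and $L\in\mathcal L$. We claim that

$$\Gamma_i=\frac1{L\sqrt n}\sum_{k=2L}^nE\big[\psi_{k-2L}(\varphi_k-\varphi_{k-2L})R_{ikL}\big]+O(\sqrt{L/n}).\tag{S.7}$$

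To see this, transform the right side in three moves.

- Replace $\varphi_k-\varphi_{k-2L}$ by $\sum_{k-2L<j\le k}\chi_j$. By (S.6), each summand changes by $O(L^{3/2}/n)$. By orthogonality, the $k$th summand becomes $\sum_{k-2L<j\le k-L}E(\psi_{k-2L}\chi_j\xi_{ij})$.
- Replace $\psi_{k-2L}$ by $\psi_{j-1}$. Since $\|(\psi_{j-1}-\psi_{k-2L})\xi_{ij}\|_2\le C\sqrt{L/n}$, each term changes by at most $C\sqrt{L/n}\,\|\chi_j\|_2$.
- Each index $j$ occurs at most $L$ times, and all but $3L$ indices occur exactly $L$ times. The missing terms contribute at most $Cn^{-1/2}\sqrt L$ to $\Gamma_i$, by Cauchy–Schwarz and (S.6).

Each move costs $O(\sqrt{L/n})$ in total, which proves (S.7).

In (S.7), the factor multiplying $R_{ikL}$ is measurable for $\mathcal G_{k-2L}\vee\sigma(\boldsymbol S_k)$. So we may replace $R_{ikL}$ by its conditional expectation. Also, (S.6) gives $\sum_k\|\varphi_k-\varphi_{k-2L}\|_2^2\le CL$. Cauchy–Schwarz now yields

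$$|\Gamma_i|\le C\kappa_i(L)^{1/2}+C\sqrt{L/n}.$$

Choosing the best $L\le\sqrt n$ for each $i$ proves (S.5).

**Step 4: the exceptional set.** For each integer $m$, use (S.1) and (S.5) to choose first $b_m$, and then $\delta_m>0$ and $n_m\ge m$, with the following property. If $n\ge n_m$, $|\mathbb S|\le s$ and $\kappa_i\le\delta_m$ on $\mathbb S$, then $|\mathfrak D(\lambda,A)|\le1/m$ for $|\lambda|,\|A\|\le m$. Here $\kappa_i$ is computed with $b=b_m$.

Let $\mathcal E_m=\{i\in\mathcal I:\kappa_i>\delta_m\}$ if $n\ge n_m$, and $\mathcal E_m=\mathcal I$ otherwise. By (S.3) and $\mathcal C\ge N\log2$, we have $|\mathcal E_m|\le C_m\mathcal C/\log n$.

Suppose no $m$ gives the theorem. Then for each $m$ there are a member of the family, a nonempty set $\mathbb S_m\subset\mathcal I\setminus\mathcal E_m$ of size at most $s$, and a matrix $D_m$ for which the distance exceeds $\eta$. The moments $E|M_i|^2$ and $E\operatorname{tr}V_i$ are bounded. Along a subsequence, therefore, the dimensions are constant, $D_m\to D$, and $(M_{\mathbb S_m},V_{\mathbb S_m})\to_d(M,V)$.

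By Assumption 3(b), $V$ is almost surely invertible. Since $\mathfrak D\to0$ pointwise, $(M,V)$ has the law of $(V^{1/2}g,V)$ with $g$ standard normal and independent of $V$. Hence

$$\tau_{\mathbb S_m,D_m}\to_d(DV^{-1}D^\top)^{-1/2}DV^{-1/2}g,$$

which is standard normal. Weak convergence to a standard normal law is uniform over convex Borel sets (Ranga Rao, 1962), so we have a contradiction. Lemma 1 gives the remaining assertions. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $s=2$. For two distinct nodes outside $\mathcal E$, the coverage indicators have means within $\eta$ of $1-\alpha$, and their product has mean within $\eta$ of $(1-\alpha)^2$. So the mean squared error of the proportion is at most $3\eta+C/N+C_\eta/\log n$. Let $N,n\to\infty$ and then $\eta\to0$. ∎

### S.3 Proof of Theorem 2

Let $Z_{it}^{(m)}$ be the regressor obtained by restarting (1.1) from the zero state at time $t-m$, with the same thresholds and errors. Given $\mathcal F_0$ the recursion is linear, and $\tilde Gv\le(1-1/C_0)v$. So the difference between the two paths tends to zero geometrically in $L^1$. Thus $Z_{it}-Z_{it}^{(m)}\to0$ in probability as $m\to\infty$, uniformly in $i$ and $t>m$.

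Given $\mathcal F_0$, the $Z_{it}^{(m)}$ are $m$-dependent in $t$. Therefore, for bounded uniformly continuous $f$,

$$T^{-1}\sum_t\big[f(Z_{it})-E\{f(Z_{it})\mid\mathcal F_0\}\big]\to0\quad\text{in }L^1.$$

Assumption 3(a) extends this to $f(z)=zz^\top$. So $V_i-Q_i=o_p(1)$, where $Q_i=E(V_i\mid\mathcal F_0)$, and $\|Q_i^{-1}\|=O_p(1)$.

Along any sequence of members, sets $\mathbb S$ and matrices $D$ of constant dimensions, consider

$$\sigma^{-1}(DQ_{\mathbb S}^{-1}D^\top)^{-1/2}DQ_{\mathbb S}^{-1}M_{\mathbb S}.$$

The matrix in front is $\mathcal F_0$-measurable, so this is a sum of martingale differences. Its conditional covariance tends to $I$ in probability, and UI gives the conditional Lindeberg condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), it converges to a standard normal vector. It differs from $\tau_{\mathbb S,D}$ by $o_p(1)$. Conclude as in Step 4. ∎

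### S.4 Proofs of Proposition 1 and Theorem 3

We first prove (ii). Fix $i$, suppress it where possible, and take $t>r$. Write $I_t=\mathbf 1\{|U_t-u|\le h\}$ and $U_t=\mu_t+\epsilon_{i,t-d}$. Let $\mathcal H_t$ be generated by $\mathcal F_0$ and all errors except $\epsilon_{i,t-d}$. Then $P(I_t=1\mid\mathcal H_t)\le2C_0h$.

Put $\zeta_t=(X_{i,t-j},w_i^\top\mathbb X_{t-j})_{j\le r}$. Take the absolute values of the process up to time $t-d$, and replace $|X_{i,t-d}|$ by $|u|+1$. Continue to time $t-1$ by the dominating recursion of Remark 1. On $\{I_t=1\}$ the result dominates the true process. We thus obtain a variable $R_t$, measurable for both $\mathcal H_t$ and $\mathcal F_{t-1}$, such that

$$R_t\ge|\mu_t|,\qquad R_t\ge|\zeta_t|\text{ on }\{I_t=1\}.$$

The proof of Lemma 1 shows that the $R_t^2$ are UI.

*Assumption 3(a).* For $|J|\le\ell$ and any $B$,

$$\ell^{-1}\sum_{t\in J}|Z_t|^2\le KB^2\sum_{t\in J}I_t+K\sum_{t\in J}I_tR_t^2\mathbf 1\{R_t>B\}.$$

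The first sum is bounded in $L^2$, because $EI_tI_{t'}\le(2C_0h)^2$ for $t\ne t'$. The second has mean at most $4C_0\sup_tE[R_t^2\mathbf 1\{R_t>B\}]$, which tends to zero as $B\to\infty$. This proves UI.

*Assumption 3(b).* Let $\pi_t=P(R_t\le B\mid\mathcal F_{t-r-1})$. By Markov's inequality, $\sum_t\pi_t\ge T/2$ with probability as near one as desired, if $B$ and $T$ are large. The lower bound on the densities gives $f_B>0$ with

$$P(I_t=1,\ R_t\le B\mid\mathcal F_{t-r-1})\ge2hf_B\pi_t.$$

Choose $j\ne i$ with $w_{ij}\ge c_0$. Given the past and the other errors, $(X_{it},w_i^\top\mathbb X_t)$ is an affine image of $(\epsilon_{it},\epsilon_{jt})$ with determinant $w_{ij}$. Hence $\zeta_t$ has conditional density at most $(C_0^2/c_0)^r$ given $\mathcal F_{t-r-1}$.

For a unit vector $\alpha$, on $\{I_t=1\}$ the quantity $\sqrt h\,\alpha^\top Z_t$ is a polynomial in $x_t$ and the coordinates of $\zeta_t$ other than $U_t$. It is nonzero for every $h\in[0,1]$, because $u\ne0$ when $U_t$ is itself a regressor. Its zero set therefore has Lebesgue measure zero. By compactness in $(\alpha,h)$, there is $\delta>0$ such that

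$$P(I_t=1,\ R_t\le B,\ \sqrt h|\alpha^\top Z_t|\le\delta\mid\mathcal F_{t-r-1})\le hf_B/2\quad\text{for all }\alpha,h.$$

Let $A_t=\{I_t=1,\ R_t\le B,\ \sqrt h|\alpha^\top Z_t|>\delta\}$. On $\{\sum_t\pi_t\ge T/2\}$, the probabilities $P(A_t\mid\mathcal F_{t-r-1})$ sum to at least $Thf_B/2$. The differences $\mathbf 1_{A_t}-P(A_t\mid\mathcal F_{t-r-1})$ have variance $O(h)$ and are uncorrelated at lags $r$ or more. So at least $Thf_B/4$ of the $A_t$ occur, outside a further event of probability $O(1/(Th))$.

Apply this to a net of unit vectors with mesh $\delta/(2B\sqrt K)$. Since $\sqrt h|Z_t|\le B\sqrt K$ on $A_t$, we obtain $\lambda_{\min}(V)\ge\delta^2f_B/16$. This proves (ii).

For (i), Assumption 3(a) follows from Lemma 1. Choose one fixed window, not containing zero, inside each polynomial piece of the basis. The linear map from a spline to its polynomial coefficients on these disjoint windows is injective. Hence $\lambda_{\min}(V)$ is at least a constant times the smallest eigenvalue of the local Gram matrices, and (ii) applies. ∎

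*Proof of Theorem 3.* Let $\beta_i$ be $\sqrt h$ times the coefficients, in the variable $x_{it}$, of the approximating polynomials. Within the window, $X_{it}=Z_t^\top\beta_i+\rho_t+\epsilon_{it}$ with $|\rho_t|\le Ch^{\nu+1/2}|Z_t|$. Hence

$$\Big|T^{-1/2}\sum_tZ_t\rho_t\Big|\le C(Th^{1+2\nu})^{1/2}\operatorname{tr}V_i=o_p(1),$$

and $\sqrt T(\hat\beta_i-\beta_i)=V_i^{-1}M_i+o_p(1)$.

Within the window, the residual vector differs from the error vector by $O_p(1)$ in Euclidean norm. Truncation and orthogonality give $\sum_tI_t(\epsilon_{it}^2-\sigma^2)=o_p(Th)$, while the preceding proof gives $Th/\sum_tI_t=O_p(1)$. So $\hat\sigma_i=\sigma+o_p(1)$. Apply Theorem 1 and Remark 3, with $n\asymp Th$ and $D$ selecting the constant monomials. ∎

### S.5 Proof of Theorem 4

We build one component with $O(\log T)$ nodes and then copy it. Constants are chosen in the order $R,Q,\zeta,\delta$, with $\delta\le\zeta\le1/4$, and $T$ is then taken large.

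Each error equals $e+\zeta u$ with probability $1-T^{-2}$, where $e$ is a uniform sign and $u$ is independent and uniform on $[-1,1]$. Otherwise it is $N(0,\sigma^2)$, with $\sigma^2=1+\zeta^2/3$. Assumption 1 holds. A *probe* node has zero coefficients. Write $\epsilon_t$ for its errors and $e_t$ for their sign variables.

**Step 1: an automaton.** Let $k$ be the largest integer with $2Q4^k\le T$, and put $\Delta=4^k$. Then $2Q\Delta\le T<8Q\Delta$. The automaton consists of cells, each updated by

$$s_{t+1}=F(s_t,\ \text{input at time }t-1).\tag{S.8}$$

A *halving cell* has state $(\rho,o)\in\{-1,0,1\}^2$ and output $o$. On input $x\in\{-1,0,1\}$, it moves to $(0,(\rho+x)/2)$ if $|\rho+x|=2$, and to $(\rho+x,0)$ otherwise. In both cases $\rho_{\rm new}+2o_{\rm new}=\rho+x$. So over any time interval, the sum of its outputs is within 3 of half the sum of its inputs.

The *counter* is a chain of $k$ halving cells, whose first input at time $t$ is $e_{t-1}$. Over any interval, its final outputs sum to within 6 of $2^{-k}$ times the sum of its inputs.

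The *clock* is a chain of $2k$ halving cells with states in $\{0,1\}^2$ and constant first input 1. Each cell passes on every second pulse. After $O(k)$ steps, from any initial state, the last cell ticks exactly once every $\Delta$ steps.

The *controller* reads the outputs of both chains. It stores the number of ticks modulo $Q$, a tally of the counter's outputs clipped to $[-Q,Q]$, and a bit $A_t$. When the tick count returns to zero, a *cycle* begins: the tally is reset and $A$ is set to one. Put $z'=2z+2$. At the $j$th tick of the cycle, $A$ is set to zero if the tally is at least $z'\sqrt j+12$ or if $j=R$. It then stays zero until the next cycle. We call the period with $A=1$ an *episode*.

For a cycle beginning at $t_0$, let $S_j=2^{-k}\sum_{t_0<t\le t_0+j\Delta}e_t$. In the absence of clipping, the tally at tick $j$ is within 12 of $S_j$. Call the episode *successful* if it ends at a tick $j$ with $S_j\ge z'\sqrt j$. Without clipping, this happens whenever $S_j>z'\sqrt j+24$ for some $j\le R$.

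As $k\to\infty$, $(S_j)$ converges to a standard Gaussian random walk, for which $\limsup S_j/\sqrt j=\infty$. Choose $R\ge16$ large. Then choose $Q$ so large that clipping is unlikely, by Kolmogorov's inequality, and that $10R/Q\le\eta/10$. For large $k$, each episode is then successful with probability at least $1-\eta/50$.

**Step 2: realization as an FCNAR model.** Put $B=\delta^{-2}$. Take a pool of $\lceil C\log T\rceil$ nodes following $X_t=|X_{t-1}|/2+\text{error}$, that is, $a(u)=\operatorname{sign}(u)/2$ and $b=0$. Their stationary mean is $\mu\ge1/4$. They are independent and uniformly sub-Gaussian, since $|X_t|$ is bounded by the sum of the absolute past errors with weights $2^{-j}$. With $\bar X_t$ the pool average, add three linear nodes:

$$X_t^+=\frac B\mu\bar X_{t-1}+\text{error},\qquad X_t^-=-X^+_{t-1}+\text{error},\qquad X^{\rm in}_t=B\epsilon_{t-1}+\text{error}.$$

The last of these reads the probe.

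Let $\Omega$ be the event that, on $[-2T,T]$, no error of the component is Gaussian and $|\bar X_t/\mu-1|\le\delta^2$. For a large enough pool, $P(\Omega)\to1$. On $\Omega$,

$$X^\pm_t/B=\pm1+O(\delta^2),\qquad X_t^{\rm in}/B=\epsilon_{t-1}+O(\delta^2).$$

Each cell becomes one node. Give its states distinct codes $\gamma(s)\in[1,2]$, with $|\gamma(s)-1-A|\le\zeta$ for the controller. Set $a=0$, and let $b$ take only code values. Define the state of the node by $\gamma(s_t)=b(X_{t-1})$.

Its row of $W$ puts weight $1-\delta$ on $X^+$ and weight $\delta$ on its predecessor. The first counter cell has predecessor $X^{\rm in}$, and the first clock cell has predecessor $X^+$. The controller splits $\delta$ between its two predecessors, in proportions for which the weighted average of their codes determines both states.

On $\Omega$, induction along the chains shows that every cell satisfies $X_t/B=\gamma(s_t)+O(\delta)$ for $t\ge-3T/2$. The induction closes because a predecessor bounded by $3B$ gives this estimate, and hence the bound $3B$ again. Substituting once more gives

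$$X_t/B=\gamma(s_t)(1-\delta+\delta x_{t-1})+O(\delta^2).\tag{S.9}$$

Here $x_t$ is the predecessor's code, or the weighted pair of codes, or 1 for the first clock cell, or $\epsilon_{t-1}\in\pm[3/4,5/4]$ for the first counter cell. The implied constants are absolute and use only the range of $b$.

For small $\delta$, distinct pairs of state and input therefore place $X_t$ in disjoint intervals. On each such interval, define $b$ as the code of $F(\text{state},\text{input})$. Elsewhere give it any fixed code. There are boundedly many cell types, so one $\delta$ serves for all, and $b$ has boundedly many jumps. On $\Omega$, the nodes obey (S.8) throughout $[-T,T]$.

Finally, give the probe weight $1/2$ on the controller and $1/2$ on $X^-$. On $\Omega$, its network regressor satisfies

$$2y_t/B=A_t+O(\zeta).\tag{S.10}$$

Use at most $N/2$ nodes for $\lfloor cN/\log T\rfloor\ge1$ or more disjoint components, and let $\mathcal P$ be their probes. The remaining nodes form $\mathcal O$. They have zero coefficients and the same row of $W$ as the first probe. Rows of $W$ not yet specified are irrelevant.

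Assumption 2 holds with $v=1$ on $\mathcal P\cup\mathcal O$, $v=2$ on the pools, $v=8B+1$ at $X^+$, $v=8B+2$ at $X^-$, $v=B+1$ at $X^{\rm in}$, and $v=32B+6$ on the cells. Thus $\max_i|x_i|/v_i$ satisfies a geometric drift condition. Compact sets are small because of the Gaussian component. So the chain is geometrically ergodic (Meyn and Tweedie, 2009, Theorem 15.0.1), and we take its stationary version.

At a node of $\mathcal P\cup\mathcal O$, the regressors are its own lagged error and $y_{t-1}$. The variable $y_t$ is a predictable term plus the average of two fresh errors of other nodes. Orthogonality gives

$$V_{11}=\sigma^2+o_p(1),\qquad V_{12}=o_p(1),\qquad V_{22}\ge\sigma^2/2-o_p(1).\tag{S.11}$$

Together with Lemma 1, this proves Assumption 3.

**Step 3: proof of (a).** Run the exact automaton from the actual states at times $-T-1$ and $-T$. It agrees with the network on $\Omega$. Its cycle start times are determined by those states, and are therefore independent of the later signs.

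On $\Omega$, the tick count is below $R$ for at most a fraction $5R/Q$ of the times in $[0,T-1]$. By stationarity, the probability that it is below $R$ at time $0$ or at time $T-1$ is at most $10R/Q+o(1)$. Outside this event, the window contains between one and eight episodes, all complete. With probability at least $1-\eta/2$, this holds and all of them are successful.

Write $n_A=\sum_{t=1}^TA_{t-1}$. On that event,

$$\sum_{t=1}^TA_{t-1}e_t\ge z'\sum_{\rm episodes}\sqrt{\text{length}}\ge z'\sqrt{n_A},\qquad n_A\ge\Delta>\frac T{8Q}.$$

By (S.11), the probe's $t$ statistic equals

$$\frac{\sum_ty_{t-1}\epsilon_t}{\sigma(\sum_ty_{t-1}^2)^{1/2}}+o_p(1).$$

On $\Omega$, (S.10) gives $\sum_t(2y_{t-1}/B)^2=n_A+O(\zeta T)$. Also on $\Omega$, the difference $\sum_t(2y_{t-1}/B)\epsilon_t-\sum_tA_{t-1}e_t$ agrees with a martingale of $L^2$ norm $O(\zeta\sqrt T)$, obtained by truncating the predictable remainder in (S.10). Since $z'/\sigma\ge z+1$, taking $\zeta$ small in terms of $Q,z,\eta$ proves (a).

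**Step 4: proof of (b).** The errors at a node of $\mathcal O$ are independent of $(y_t)$, which is bounded on $\Omega$. Apply the Lindeberg theorem conditionally on $(y_t)$, and use (S.11). Every subsequential limit of $\sqrt T\hat b_i$ has the form $\sigma V^{-1/2}g$. Here $V$ is a weak limit of $V_{22}$, is bounded away from zero and infinity, and is independent of the standard normal variable $g$.

By Donsker's theorem, two events have probabilities bounded away from zero. In the first, all episodes in the window are complete and end at the first tick, so $n_A\le8\Delta$. In the second, all are complete and last $R$ ticks, so $n_A\ge16\Delta$. On $\Omega$ we have $4V_{22}/B^2=n_A/T+O(\zeta)$, and $8\Delta/T>1/Q$. Thus $V$ is nondegenerate when $\zeta$ is small.

The limit therefore has kurtosis greater than three and is not normal. The convergence of types theorem excludes every other deterministic scaling. ∎
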